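# Simulate-and-Infer Is Optimal for Symmetric Tasks: A Converse to Distributed Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds a sample from an unknown $k$-ary distribution and sends $\ell$ bits to a referee. Acharya, Canonne, and Tyagi showed that the referee can generate order $n2^\ell/k$ exact samples from such messages. We prove a converse for distributions whose probabilities are $O(1/k)$. Up to a relabeling and a small perturbation of the distribution, the transcript of *any* private-coin protocol can be generated from $O(n2^\ell/k)$ samples. Hence simulate-and-infer is optimal for every Lipschitz, label-invariant task on this class, up to a constant factor and an arbitrarily small change in risk. The characterization extends to $s$ shared random bits: the number of players is $k/2^\ell$ times the centralized sample complexity of the same task on an alphabet of size about $\max(2^\ell,k/2^s)$. Sequential interaction is no more powerful than unlimited shared randomness. As applications, we determine the exponents of all fixed symmetric testing problems with a small tolerance, and show that private-coin estimation of Rényi entropy of integer order $r\ge2$ takes $\Theta(k^{2-1/r}/2^\ell)$ players.

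## I. Introduction

Suppose that $n$ players observe independent samples from a distribution $p$ on $[k]$, and that each may send only $\ell\le\log k$ bits. Acharya, Canonne, and Tyagi [3] gave a method that applies to every inference task in this model. Their *simulate-and-infer* strategy spends $O(k/2^\ell)$ players to produce one exact sample at the referee, repeats this, and runs a centralized algorithm. By the lower bounds of [2], [11], it is optimal for learning and for private-coin identity testing.

These results concern two particular tasks. The general problem, raised in [1], is the following.

> *For which tasks is it optimal to simulate samples, and what should replace this strategy when the players share randomness or interact?*

The strategy is not always optimal. One-bit players can distinguish the uniform distribution from distributions with all entries in $\{0,2/k\}$ by estimating $p_1$. This takes $O(k)$ players, whereas simulate-and-infer takes order $k^{3/2}$ [1]. That task is discontinuous in $p$. There are two further obstructions. A constant number of players can estimate $p(\{1,\dots,\lfloor k/2\rfloor\})$, a task that depends on the labels. The same estimate separates nearly uniform distributions from near point masses, a task that involves very heavy symbols.

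We show that once discontinuity, dependence on labels, and heavy symbols are excluded, simulate-and-infer is optimal among private-coin protocols. With shared randomness or sequential interaction, the only change needed is to restrict first to a random subset of the alphabet.

### A. Main results

Call $p$ *$w$-flat* if $|kp_j-1|\le w$ for all $j$, and let $\Delta_k(w)$ be the set of such distributions. Here $w$ may be a large constant, or it may tend to zero. The *profile* of $p$ is
$$\mu_p=\frac1k\sum_{j=1}^k\delta_{kp_j}.$$
We compare profiles in the Wasserstein-1 distance $d_{\rm W}$. For distributions on the same alphabet, this is their $\ell_1$ distance after the best relabeling.

The *effective alphabet size* of a noninteractive protocol with $s$ shared random bits is
$$k_*=2^\ell\vee\frac{k}{2^s}.$$
For public-coin and sequentially interactive protocols we set $s=\infty$, so that $k_*=2^\ell$.

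**Theorem 1 (Reverse simulation).** *For $w>0$ and $\eta\in(0,1/2]$ there is $C=((1+w)/\eta)^{O(1)}$ with the following property. Let $k\ge C$, let $\pi$ be an $n$-player protocol on $[k]$, and let $D\ge k_*$ be an integer. There is an algorithm that draws at most*
$$C\cdot\frac{n2^\ell}{k}\cdot\frac D{k_*}$$
*samples from an unknown $q\in\Delta_D(w)$ and outputs a transcript. For each $q$, the output is within total variation distance $\eta$ of the transcript of $\pi$ on a random $p\in\Delta_k(w)$ that is independent of the coins of $\pi$ and satisfies $\mathbb E\,d_{\rm W}(\mu_p,\mu_q)\le\eta w$.*

A task is *symmetric* if its loss, which takes values in $[0,1]$, depends on $p$ only through $\mu_p$. It is *$K$-Lipschitz* if the loss is $K$-Lipschitz with respect to $d_{\rm W}/w$. Such a task makes sense on every alphabet. Let $\psi(D,\delta)$ be the number of centralized samples needed for risk $\delta$ on $\Delta_D(w)$. Let $n^*(\delta)$ be the number of players needed for risk $\delta$ on $\Delta_k(w)$.

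**Theorem 2 (Characterization).** *For $w>0$, $K\ge1$, and $\eta\in(0,1/2]$ there is $C=((1+w)K/\eta)^{O(1)}$ with the following property. For all $k\ge C$, $1\le\ell\le\log k$, and $0\le s\le\infty$, there is an integer $D$ with $k_*\le D\le k\wedge Ck_*$ such that, for every $K$-Lipschitz symmetric task and every $\delta$,*
$$\frac1C\cdot\frac{k}{2^\ell}\,\psi(D,\delta+\eta)\ \le\ n^*(\delta)\ \le\ C\cdot\frac{k}{2^\ell}\,\psi(D,\delta-\eta).$$
*For $s=\infty$, the same bounds hold for sequentially interactive protocols.*

For private coins we have $D=k$, so the theorem gives the optimality of simulate-and-infer. The constant is independent of $k,\ell,s$, and it stays bounded as $w\to0$.

We next give explicit rates. Fix nonempty, disjoint, closed sets $\mathcal A_0,\mathcal A_1$ of mean-zero probability measures on $[-1,1]$. Their *order* is the least $r$ such that no member of $\mathcal A_0$ has the same first $r$ moments as a member of $\mathcal A_1$. Compactness gives $2\le r<\infty$. In the associated testing problem, $p\in\Delta_k(\varepsilon)$, and the empirical law of the numbers $(kp_j-1)/\varepsilon$ is within distance $\zeta$ of one of the two sets. The referee must identify that set with probability at least $2/3$.

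**Corollary 3.** *Fix $\mathcal A_0,\mathcal A_1$ of order $r$ and a sufficiently small $\zeta>0$. For all large $k$, uniformly over $\varepsilon\in(0,1]$, $\ell$, and $s$, the testing problem takes*
$$\Theta\!\left(\frac{k\,k_*^{1-1/r}}{2^\ell\varepsilon^2}\right)$$
*players.*

**Table I.** Complexity of a testing problem of order $r$, omitting the common factor $\varepsilon^{-2}$.

| Centralized | Private coins | $s\le\log k-\ell$ shared bits | Public coins or sequential interaction |
|---|---|---|---|
| $k^{1-1/r}$ | $k^{2-1/r}/2^\ell$ | $k^{2-1/r}/2^{\ell+s(1-1/r)}$ | $k/2^{\ell/r}$ |

The known rates for identity testing are those with $r=2$. In general, public coins save a factor $(k/2^\ell)^{1-1/r}$. The square-root saving discovered in [3] is therefore the smallest that occurs among these problems.

Our last result has no flatness assumption. Write $H_r(p)=\frac1{1-r}\log\sum_jp_j^r$.

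**Corollary 4.** *Fix an integer $r\ge2$ and $\zeta>0$. For large $k$, estimating $H_r(p)$ within $\zeta$ with probability $2/3$, for every distribution $p$ on $[k]$, takes $\Theta(k^{2-1/r}/2^\ell)$ players with private coins.*

### B. Proof techniques

*Priors adapted to the protocol.* To each profile we assign a prior on distributions. We show that the resulting transcript reveals the moments of the profile no more accurately than a small centralized sample does. The simulator estimates these moments, chooses a profile that fits them, and runs the protocol on a draw from its prior. The fitted profile may be far from the true one.

*Removing informative directions.* A protocol may measure some linear functions of $p$ very accurately. We keep those functions constant by confining the priors to a subspace. Along this subspace we bound all higher derivatives of the referee's acceptance probability.

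*Projecting without losing moment matching.* This is the main difficulty. Linear projection onto the subspace can make probabilities negative. Projection onto the valid distributions in the subspace is nonlinear, and destroys matched moments. We instead take several conditionally independent random roundings of the vector, project each one separately, and average. The law of a rounded coordinate is affine in that coordinate. Consequently an $r$th derivative in one coordinate falls on $r$ different copies, and each projection is differentiated only once. Its Lipschitz property is then enough.

### C. Related prior work

The closest works are [1], [3], which introduced distributed simulation and asked when it is optimal. Restriction to a random subset was used for uniformity testing in [1]. For identity testing, the tradeoff with shared randomness was determined in [4], and the sequentially interactive complexity in [5]. Fisher information bounds under communication constraints were developed in [7].

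In the centralized setting, moment matching is a standard source of lower bounds for symmetric properties [14], [16], [17], and moment fitting gives general estimators [12]. Our simulator is in the spirit of Valiant's canonical tester [16]. The centralized complexity of Rényi entropy estimation was studied in [6].

For entropy and power sums under local constraints, see [9], [10], [13]. In particular, Issartel [13] proves moment-matching lower bounds for additive functionals under noninteractive local privacy. His mixture bound requires logarithmically many matched moments. The exponents in Table I require a sharp bound when only a fixed number match.

We use several classical devices: higher-order scores [8], the rounding that underlies Bernstein polynomials, and Poisson–Charlier estimators. Euclidean projection of a random point onto a convex subset of a cube appears in Rothvoss's work on discrepancy [15].

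### D. Relation to chi-square contraction lower bounds

We take from [2] an information matrix for each channel and the idea of perturbing along its least informative directions. We take from [4] the idea of doing this for all seeds at once. Those arguments compare a mixture with one fixed distribution. For $r\ge3$, both hypotheses are mixtures, and it is much easier to distinguish either one from uniform than to distinguish them from each other. We therefore work along a path between the two priors, using the scores at the current distribution.

### E. Organization

Sections II and III fix notation and the model. Section IV constructs the priors, and Section V proves Theorem 1. Section VI gives the matching protocol and proves Theorem 2 and the corollaries. Two lemmas are proved in the appendix.

## II. Notation and preliminaries

We write $L=2^\ell$, with $2\le L\le k$, and use $\log$ for the binary logarithm. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The all-ones vector is $\mathbf 1$, and $e_1,\dots,e_k$ is the standard basis. For tensors, $\|\cdot\|_2$ is the Euclidean norm of the entries, and $A[h]$ is the contraction of one slot of $A$ with $h$.

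We usually describe $p$ by $\theta=kp$. If $p$ is $w$-flat, the entries of $\theta$ lie in
$$I_w=[(1-w)\vee0,\ 1+w],$$
an interval of length $v\in[w,2w]$. Under the change of variables $\theta=1+vx$, it becomes $J=[\alpha,\alpha+1]$ for some $\alpha\in(-1,0)$.

Let $\mathcal M(w)$ be the compact set of probability measures on $I_w$ with mean one. Define
$$m_r(\mu)=\int\Big(\frac{\theta-1}{v}\Big)^r\,d\mu(\theta).$$
Thus $m_1=0$ and $|m_r|\le1$ on $\mathcal M(w)$.

The distance $d_{\rm W}$ equals the $L^1$ distance between cumulative distribution functions. In particular, the empirical measure of $k$ independent draws from a law on $J$ has expected distance at most $1/(2\sqrt k)$ from that law.

## III. The setup: Protocols and symmetric tasks

### A. Communication protocols

The players hold independent samples $X_1,\dots,X_n\sim p$. They and the referee see an independent seed $U$. Player $i$ passes $X_i$ through a channel $W_i$ with $L$ outputs, using fresh private randomness, and sends the result $Y_i$.

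In a *noninteractive protocol with $s$ shared bits*, $U$ takes at most $2^s$ values and $W_i$ depends only on $U$. Private coins correspond to $s=0$ and public coins to $s=\infty$. In a *sequentially interactive protocol*, $U$ is unrestricted and $W_i$ may also depend on $Y_1,\dots,Y_{i-1}$. Each player speaks once.

The *transcript* is $(U,Y_1,\dots,Y_n)$. For a prior $\Pi$, we write $\pi(\Pi)$ for the law of the transcript when $p\sim\Pi$ is drawn independently of $U$.

### B. Symmetric inference tasks

A $K$-Lipschitz symmetric task consists of a set $\mathcal E$ of decisions and a function $\mathrm{loss}:\mathcal M(w)\times\mathcal E\to[0,1]$ such that
$$|\mathrm{loss}(\mu,e)-\mathrm{loss}(\mu',e)|\le K\,d_{\rm W}(\mu,\mu')/w .$$
The *risk* of a procedure with output $\hat e$ is the supremum of $\mathbb E\,\mathrm{loss}(\mu_p,\hat e)$ over $w$-flat $p$. A complexity is infinite if the required risk cannot be attained.

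Examples include estimating a Lipschitz functional of the profile, or the profile itself, under truncated distance loss. Testing between two separated sets of profiles also fits, with a penalty for a wrong answer that decreases linearly away from each set.

## IV. Moment comparison under communication constraints

Throughout this section, fix $\gamma\in(0,1)$, an alphabet size $k\ge2\gamma^{-3}$, and an $n$-player protocol $\pi$. Set
$$R=\lceil1/\gamma\rceil,\qquad \Lambda=\frac{2nL}{\gamma^4kk_*},\qquad \rho=\frac{16w^2nL}{\gamma^6kk_*}.\tag{1}$$

**Theorem 5.** *There are priors $(\Pi_\mu)_{\mu\in\mathcal M(w)}$ on $\Delta_k(w)$ such that*
$$\mathbb E_{p\sim\Pi_\mu}\,d_{\rm W}(\mu_p,\mu)\le10w\sqrt\gamma.\tag{2}$$
*If $\rho\le1/4$, then in addition, for all $\mu,\mu'\in\mathcal M(w)$,*
$$d_{\rm TV}\big(\pi(\Pi_\mu),\pi(\Pi_{\mu'})\big)\le2\sqrt{k_*}\sum_{r=2}^R\frac{\rho^{r/2}}{\sqrt{r!}}\,|m_r(\mu)-m_r(\mu')|.\tag{3}$$

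### A. Derivatives of the acceptance probability

For a $[0,1]$-valued function $\varphi$ of the transcript, let $f(\theta)$ be its expectation when $p=\theta/k$. This is a polynomial in $\theta$.

**Lemma 6.** *There is a subspace $V\subseteq\mathbb R^k$, depending only on $\pi$ and $\gamma$, with $\mathbf 1\in V$ and $\dim V\le\gamma^3k$, for which the following holds. Suppose that $\sum_j\theta_j=k$ and $\min_j\theta_j\ge\gamma$. Let $r\ge2$, and let $B_1,\dots,B_r:\mathbb R^k\to V^\perp$ be linear maps of operator norm at most one. Then, for every $\varphi$,*
$$\sum_{j=1}^k\big|\nabla^rf(\theta)[B_1e_j,\dots,B_re_j]\big|\le\sqrt{r!\,k_*\Lambda^r}.\tag{4}$$

*Proof.* For a channel $W$, put $W_y=(W(y\mid j))_{j\in[k]}$ and
$$H(W)=\sum_{y:\,W_y\ne0}\frac{W_yW_y^{\mathsf T}}{\langle W_y,\mathbf 1\rangle}.$$
This matrix is positive semidefinite and doubly stochastic, and each summand has trace at most one. Hence
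$$\|H(W)\|_{\rm op}\le1,\qquad \operatorname{tr}H(W)\le L.\tag{5}$$

*The subspace.* If $k_*=L$, let $V=\operatorname{span}(\mathbf 1)$. Otherwise the protocol is noninteractive and $k_*=k/2^s$. For each seed $u$, let $H_u=\sum_iH(W_{i,u})$. This matrix has trace at most $nL$, so at most $\gamma^3k_*/2$ of its eigenvalues exceed $\gamma k\Lambda$. Let $V$ be spanned by $\mathbf 1$ and the corresponding eigenvectors for all $u$. Then $\dim V\le1+\gamma^3k/2\le\gamma^3k$.

*Scores.* Let $P$ be the orthogonal projection onto $V^\perp$, and define
$$a_i=\frac{P\,W_i(Y_i\mid\cdot)}{\langle W_i(Y_i\mid\cdot),\theta\rangle}.$$
All expectations below are under $\theta$. Conditionally on the seed and the earlier messages, $a_i$ has mean $P\mathbf 1/k=0$ and covariance
$$\Sigma_i\preceq\frac{P\,H(W_i)\,P}{\gamma k}.\tag{6}$$
For small $h\in V^\perp$, the likelihood ratio of the transcript under $\theta+h$ to that under $\theta$ is $\prod_i(1+\langle a_i,h\rangle)$. Therefore, for any symmetric tensor $A\in(V^\perp)^{\otimes r}$,
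$$\nabla^rf(\theta)[A]=r!\,\mathbb E[\varphi Z],\qquad Z=\sum_{i_1<\dots<i_r}\langle A,a_{i_1}\otimes\dots\otimes a_{i_r}\rangle.\tag{7}$$

Let $\sigma_j\in\{\pm1\}$ be the sign of the $j$th derivative in (4). Take $A$ to be the symmetrization of $\sum_j\sigma_jB_1e_j\otimes\dots\otimes B_re_j$. Contracting the first slot of the unsymmetrized tensor with $h$ gives
$$(B_2\otimes\dots\otimes B_r)\sum_j\sigma_j(B_1^{\mathsf T}h)_j\,e_j^{\otimes(r-1)}.$$
Since $r\ge2$, this has norm at most $\|h\|_2$. The other slots behave in the same way, so
$$\|A[h]\|_2\le\|h\|_2\quad\text{for all }h.\tag{8}$$
By (7) and Cauchy–Schwarz, it suffices to show that $\mathbb EZ^2\le k_*\Lambda^r/r!$ conditionally on each seed.

*The case $k_*>L$.* The $a_i$ are conditionally independent and centered. By (5), (6), and the choice of $V$, the matrix $\Sigma=\sum_i\Sigma_i$ satisfies $\|\Sigma\|_{\rm op}\le\Lambda$ and $\operatorname{tr}\Sigma\le nL/(\gamma k)\le k_*\Lambda$. The summands of $Z$ are orthogonal, so
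$$\mathbb EZ^2=\sum_{i_1<\dots<i_r}\langle A,(\Sigma_{i_1}\otimes\dots\otimes\Sigma_{i_r})A\rangle\le\frac{\langle A,\Sigma^{\otimes r}A\rangle}{r!}\le\frac{\Lambda^{r-1}}{r!}\langle A,(\Sigma\otimes I^{\otimes(r-1)})A\rangle .$$
Diagonalizing $\Sigma$ and applying (8) bounds the last inner product by $\operatorname{tr}\Sigma$, as required.

*The case $k_*=L$.* This includes interactive protocols. Put $S_{0,i}=A$, and for $1\le b\le r$ put
$$S_{b,i}=\sum_{i_1<\dots<i_b\le i}A[a_{i_1},\dots,a_{i_b}].$$
For fixed $b\ge1$, this is a tensor-valued martingale with increments $S_{b-1,i-1}[a_i]$. The trace bound in (5), together with (6) and (8), gives $\mathbb E\|S_{1,i}\|_2^2\le iL/(\gamma k)$. For $b\ge2$, the operator norm bound gives
$$\mathbb E\|S_{b,i}\|_2^2\le\frac1{\gamma k}\sum_{i'\le i}\mathbb E\|S_{b-1,i'-1}\|_2^2.$$
By induction, $\mathbb E\|S_{b,i}\|_2^2\le\binom ibL(\gamma k)^{-b}$. Since $Z=S_{r,n}$ and $n/(\gamma k)\le\Lambda$, the claim follows. ∎

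### B. Construction of the priors

Let $Q=J^k\cap V^\perp$, a compact convex set containing $0$. Let $\Phi$ be the Euclidean projection onto $Q$, which is $1$-Lipschitz. Define the ramp
$$\chi(t)=\alpha+\big(0\vee(t/\gamma)\big)\wedge1,$$
where the minimum is taken before adding $\alpha$. We apply $\chi$ to vectors coordinatewise.

> **Algorithm 1: Drawing $p$ from $\Pi_\mu$**
>
> 1. Draw $x_1,\dots,x_k$ independently, with $1+vx_j\sim\mu$.
> 2. Draw $\omega^1,\dots,\omega^R$ independently and uniformly from $[\alpha-\gamma,\alpha+1]^k$. Set $\xi^t=\chi(x-\omega^t)$.
> 3. Set $y=\frac1R\sum_{t=1}^R\Phi(\xi^t)$.
> 4. Set $\theta=\mathbf 1+(1-\gamma)vy$ and output $p=\theta/k$.

Since $y\in Q$, the entries of $\theta$ sum to $k$, lie in $I_w$, and are at least $\gamma$. Thus $p\in\Delta_k(w)$, and Lemma 6 applies at every possible output.

Given $x$, the variables $\xi^t_j$ are independent, with laws
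$$\frac{(\alpha+1-x_j)\,\delta_\alpha+(x_j-\alpha)\,\delta_{\alpha+1}+\gamma\,\mathrm{Unif}(J)}{1+\gamma}.\tag{9}$$
This law is affine in $x_j$, and its mean is within $\gamma/2$ of $x_j$.

The next lemma shows that the projection moves a typical rounded vector very little. Its proof is in Appendix A.

**Lemma 7.** *If $\xi\in J^k$ has independent coordinates with $|\mathbb E\xi_j|\le\gamma/2$, then $\mathbb E\|\xi-\Phi(\xi)\|_1\le2k\sqrt\gamma$.*

For $x\in J^k$, let $g(x)=\mathbb E[f(\theta)\mid x]$, the expectation being over Steps 2–4.

**Lemma 8.** *The function $g$ is a polynomial of degree at most $R$ in each variable. For $r\ge2$ and $x\in J^k$,*
$$\sum_{j=1}^k|\partial_j^rg(x)|\le\sqrt{r!\,k_*(\rho/2)^r}.$$

*Proof.* Let $\Psi=\Phi\circ\chi$, a $(1/\gamma)$-Lipschitz map with values in $Q\subseteq V^\perp$. Give each copy its own input by defining, on $(J^k)^R$,
$$G(x^1,\dots,x^R)=\mathbb E\,f\Big(\mathbf 1+\frac{(1-\gamma)v}{R}\sum_t\Psi(x^t-\omega^t)\Big).$$
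By (9), $G$ is affine in each of its $Rk$ scalar variables. Since $g(x)=G(x,\dots,x)$, the first assertion follows. Moreover,
$$\partial_j^rg(x)=\sum_{t_1,\dots,t_r\ \mathrm{distinct}}\frac{\partial^rG}{\partial x_j^{t_1}\cdots\partial x_j^{t_r}}(x,\dots,x).$$

Take $x$ in the interior of $J^k$. Each $x-\omega^t$ has a density, so by Rademacher's theorem the Jacobian $B_t$ of $\Psi$ at this point exists almost surely. It has range in $V^\perp$ and norm at most $1/\gamma$.

We may differentiate under the expectation in $x_j^{t_1},\dots,x_j^{t_r}$ successively. Indeed, because the indices are distinct, the next variable enters the integrand only through an undifferentiated $\Psi$ inside a polynomial. The integrand is therefore uniformly Lipschitz in that variable, and dominated convergence applies. We obtain
$$\partial_j^rg(x)=\Big(\frac{(1-\gamma)v}{R}\Big)^r\sum_{t_1,\dots,t_r\ \mathrm{distinct}}\mathbb E\,\nabla^rf(\theta)[B_{t_1}e_j,\dots,B_{t_r}e_j].$$
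Neither $\theta$ nor the $B_t$ depends on $j$, and there are at most $R^r$ tuples. Lemma 6, applied to the maps $\gamma B_t$, gives
$$\sum_j|\partial_j^rg(x)|\le(v/\gamma)^r\sqrt{r!\,k_*\Lambda^r}.$$
Finally, $v^2\Lambda/\gamma^2\le\rho/2$. The bound extends to the boundary by continuity. ∎

### C. Proof of Theorem 5

Unconditionally, each $\xi^t$ satisfies the hypotheses of Lemma 7. Given $x$, each coordinate of $\frac1R\sum_t\xi^t$ has bias at most $\gamma/2$ and standard deviation at most $1/(2\sqrt R)$. Hence
$$\frac1k\,\mathbb E\|(1-\gamma)y-x\|_1\le\gamma+2\sqrt\gamma+\frac\gamma2+\frac1{2\sqrt R}\le4\sqrt\gamma .$$
The empirical measure of $x$ has expected distance at most $1/(2\sqrt k)\le\sqrt\gamma$ from the law of $x_1$. Adding these bounds and multiplying by $v\le2w$ proves (2).

For (3), write $x^{j\to z}$ for $x$ with its $j$th entry replaced by $z$. Taylor's formula, Lemma 8, and the inequality $(r+i)!\le2^{r+i}r!\,i!$ give, for $r\ge2$,
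$$\sum_j|\partial_j^rg(x^{j\to0})|\le\sum_{i\ge0}\frac1{i!}\sum_j|\partial_j^{r+i}g(x)|\le\sqrt{r!\,k_*\rho^r}\sum_{i\ge0}\sqrt{\frac{\rho^i}{i!}}\le2\sqrt{r!\,k_*\rho^r}.\tag{10}$$

Let $\nu,\nu'$ be the laws on $J$ corresponding to $\mu,\mu'$, and let $\nu_t=(1-t)\nu+t\nu'$. Then
$$\begin{aligned}\frac{d}{dt}\int g\,d\nu_t^{\otimes k}&=\mathbb E_{x\sim\nu_t^{\otimes k}}\sum_j\int g(x^{j\to z})\,d(\nu'-\nu)(z)\\&=\sum_{r=2}^R\frac{m_r(\mu')-m_r(\mu)}{r!}\;\mathbb E_{x\sim\nu_t^{\otimes k}}\sum_j\partial_j^rg(x^{j\to0}).\end{aligned}$$
The terms of orders zero and one vanish because $\nu$ and $\nu'$ have equal mass and mean. Now apply (10), integrate over $t\in[0,1]$, and take the supremum over $\varphi$. The priors do not depend on $\varphi$, so this proves (3). ∎

## V. Reverse simulation

The weights in (3) match the accuracy with which centralized samples determine the moments. We use the following standard estimator, analyzed in Appendix B.

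**Lemma 9.** *Let $\lambda>0$. From $\mathrm{Poi}(\lambda D)$ samples of $q\in\Delta_D(w)$ one can compute estimates $\hat m_r$, $r\ge2$, with*
$$\mathbb E\,|\hat m_r-m_r(\mu_q)|^2\le\frac{r!}{D}\Big(1+\frac{1+w}{\lambda w^2}\Big)^r.$$

*Proof of Theorem 1.* Set $\gamma=(\eta/20)^2$ and $\beta=\eta/32$, and take the priors of Theorem 5. If $n=0$, the simulator outputs the seed, and we take $p\sim\Pi_{\mu_q}$. Otherwise there are two cases.

*Case 1: $\rho\le\beta$.* For a vector $z=(z_2,\dots,z_R)$, write
$$\|z\|_\rho=2\sqrt{k_*}\sum_{r=2}^R\frac{\rho^{r/2}}{\sqrt{r!}}\,|z_r|.$$

> **Algorithm 2: Reverse simulation**
>
> 1. Compute the estimates $\hat m$ of Lemma 9, with $\lambda=(1+w)\rho/(\beta w^2)$.
> 2. Choose $\hat\mu\in\mathcal M(w)$ minimizing $\|m(\hat\mu)-\hat m\|_\rho$.
> 3. Draw a distribution from $\Pi_{\hat\mu}$, run $\pi$ on it, and output the transcript.

The minimizer exists by compactness. Our choice of $\lambda$ gives
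$$\rho\Big(1+\frac{1+w}{\lambda w^2}\Big)=\rho+\beta\le2\beta.$$
Since $D\ge k_*$, Lemma 9 yields
$$\mathbb E\|\hat m-m(\mu_q)\|_\rho\le2\sum_{r\ge2}(2\beta)^{r/2}\le8\beta .$$
By minimality, $\mathbb E\|m(\hat\mu)-m(\mu_q)\|_\rho\le16\beta=\eta/2$. By (3) and convexity of total variation, the output is within $\eta/2$ of $\pi(\Pi_{\mu_q})$. By (2), a draw $p\sim\Pi_{\mu_q}$ has the required profile.

The expected number of samples is
$$\lambda D=\frac{16(1+w)}{\beta\gamma^6}\cdot\frac{nLD}{kk_*}.$$
If the Poisson sample size exceeds $2\lambda D/\eta$, we output an arbitrary transcript without sampling. By Markov's inequality, this adds at most $\eta/2$ to the error.

*Case 2: $\rho>\beta$.* Here $nLD/(kk_*)>\beta\gamma^6D/(16w^2)$. For a suitable $C$, the budget therefore allows
$$N=\Big\lceil\frac{16D}{\eta^2w^2}\Big\rceil\le\frac{17(1+w)^2D}{\eta^2w^2}$$
samples. Let $\hat q$ be a point of $\Delta_D(w)$ closest in $\ell_1$ to their empirical distribution. Then
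$$\mathbb E\,d_{\rm W}(\mu_{\hat q},\mu_q)\le\mathbb E\|\hat q-q\|_1\le2\sqrt{D/N}\le\eta w/2.$$
Draw $p\sim\Pi_{\mu_{\hat q}}$ and run $\pi$ on it with fresh coins. The output is exactly the transcript on this random $p$, and (2) gives $\mathbb E\,d_{\rm W}(\mu_p,\mu_q)\le\eta w$. ∎

## VI. Simulate-and-infer on a restricted alphabet

### A. The protocol

We use the following case of the distributed simulation theorem of [3, Section IV-B].

**Fact 10.** *For a distribution on $d$ symbols, there is a private-coin noninteractive protocol with $40\lceil d/(L-1)\rceil$ players that aborts with probability at most $1/2$. Conditioned on not aborting, it outputs an exact sample.*

**Theorem 11.** *Let $\eta\in(0,1/2]$, $\tau=\eta^2/(16(1+w))$, and $D=k\wedge\lceil k_*/\tau^2\rceil$. For every $N$ there is a noninteractive protocol with $s$ shared bits and $O(Nk/(\eta L))$ players with the following guarantee. For each $p\in\Delta_k(w)$, with probability at least $1-\eta/2$ over the seed, the referee's output is within total variation distance $\eta/2$ of $N$ independent samples from some $q\in\Delta_D(w)$ satisfying $d_{\rm W}(\mu_q,\mu_p)\le\eta w$.*

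*Proof.* We may assume that $s\le\lceil\log k\rceil$, since additional bits do not change $k_*$.

*Choosing the subsets.* There are sets $S_u\subseteq[k]$ of size $D$, one for each of the $2^s$ seeds, such that
$$2^{-s}\sum_u\left|\frac{|T\cap S_u|}{D}-\frac{|T|}{k}\right|\le\tau\qquad\text{for all }T\subseteq[k].\tag{11}$$
This is trivial if $D=k$. Otherwise choose the sets independently and uniformly. For fixed $T$, Hoeffding's bound for sampling without replacement shows that each summand $Z_u$ satisfies $\mathbb Ee^{tZ_u}\le2e^{t^2/(8D)}$. Taking $t=4\tau D$, the probability that the inequality in (11) fails is at most
$$\big(2e^{-2\tau^2D}\big)^{2^s}\le e^{-\tau^2D2^s}\le e^{-k}.$$
A union bound over the $2^k$ sets $T$ proves the claim.

*Preserving the profile.* Let the seed be uniform, and let $\nu_u$ be the empirical measure of $(\theta_j)_{j\in S_u}$. Integrating (11) over the level sets of $\theta$ gives $\mathbb E_u\,d_{\rm W}(\nu_u,\mu_p)\le2\tau w$. Put $\beta=\eta/4$ and $\kappa=\beta w/(1+w)$. By Markov's inequality, $d_{\rm W}(\nu_u,\mu_p)\le\kappa$ with probability at least $1-\eta/2$.

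Fix such a seed. The mean $\bar\theta$ of $\nu_u$ is within $\kappa$ of one. Identify $S_u$ with $[D]$, and set
$$q=(1-\beta)\,p(\cdot\mid S_u)+\beta\,\mathrm{Unif}(S_u).$$
Then
$$|Dq_j-1|=(1-\beta)\frac{|\theta_j-\bar\theta|}{\bar\theta}\le(1-\beta)\frac{w+\kappa}{1-\kappa}\le w,$$
so $q$ is $w$-flat. Dividing by $\bar\theta$ moves $\nu_u$ by at most $\kappa$. Mixing with the uniform distribution moves each atom by at most $\beta w/(1-\beta)\le2\beta w$. Thus $d_{\rm W}(\mu_q,\mu_p)\le2\kappa+2\beta w\le\eta w$.

*Generating the samples.* The players merge all symbols outside $S_u$ into one and apply Fact 10 in blocks. Since $D\ge L$, each block has $O(D/L)$ players. A block produces a symbol of $S_u$ with probability at least $p(S_u)/2\ge D/(4k)$, and the symbols so produced are independent samples from $p(\cdot\mid S_u)$. By Markov's inequality, $\lceil8Nk/(\eta D)\rceil$ blocks produce $N$ such symbols with probability at least $1-\eta/2$. The referee replaces each one, independently with probability $\beta$, by a uniform element of $S_u$. ∎

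### B. Optimality for symmetric tasks

*Proof of Theorem 2.* Apply Theorems 1 and 11 with accuracy $\eta'=\eta/(2K)$, using the value of $D$ from Theorem 11. Then $k_*\le D\le k$, and $D/k_*$ is bounded by a polynomial in $(1+w)K/\eta$.

Suppose an $n$-player protocol has risk at most $\delta$. Given samples from $q\in\Delta_D(w)$, generate a transcript by Theorem 1 and apply the referee's decision rule. The simulation error adds at most $\eta'$ to the expected loss. Replacing $\mu_p$ by $\mu_q$ adds at most $K\eta'$. Therefore $\psi(D,\delta+\eta)\le CnL/k$.

Conversely, take a centralized algorithm with risk at most $\delta-\eta$, and run it on the output of Theorem 11. Its risk increases by at most $\eta'+K\eta'\le\eta$, which gives the upper bound. ∎

### C. Applications: testing and Rényi entropy

*Proof of Corollary 3.* Here $w=\varepsilon$ and $v=2\varepsilon$.

For the upper bound, compactness gives $c>0$ such that, for small $\zeta$, any two measures within $2\zeta$ of $\mathcal A_0$ and $\mathcal A_1$, respectively, differ by at least $c$ in one of their first $r$ moments. Apply Theorem 11 with a small constant $\eta\le\zeta$. Then apply Lemma 9 with $\lambda=C_1D^{-1/r}/\varepsilon^2$. Each of $\hat m_2,\dots,\hat m_r$ has mean squared error at most
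$$r!\,\big(D^{-1/r}+2/C_1\big)^r.$$
This is smaller than any prescribed constant when $C_1$, $1/\eta$, and $k$ are large enough. The referee can then identify the correct set. Truncating the Poisson sample size leaves $O(D^{1-1/r}/\varepsilon^2)$ samples. Since $D=O(k_*)$, the stated number of players suffices.

For the lower bound, choose $\nu_0\in\mathcal A_0$ and $\nu_1\in\mathcal A_1$ with the same first $r-1$ moments. Let $\mu_b$ be the image of $\nu_b$ under $z\mapsto1+\varepsilon z$. Apply Theorem 5 with $\gamma=(\zeta/100)^2$. By (2) and Markov's inequality, a draw from $\Pi_{\mu_b}$ satisfies hypothesis $b$ with probability at least $9/10$. A correct test therefore forces the two transcript laws to be at least $1/5$ apart. By (3), either $\rho>1/4$ or
$$\frac15\le4\sqrt{k_*}\sum_{i\ge r}\rho^{i/2}\le8\sqrt{k_*\rho^r}.\tag{12}$$
In both cases $\rho=\Omega(k_*^{-1/r})$. Substituting (1) completes the proof. ∎

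*Proof of Corollary 4.* For fixed $r$ and $\zeta$, $O(k^{1-1/r})$ centralized samples estimate $H_r$ for every $p$, with any fixed success probability below one [6]. Fact 10 then gives the upper bound.

For the lower bound, note that
$$H_r(p)=\log k-\frac1{r-1}\log\int\theta^r\,d\mu_p(\theta).$$
Let $\mu_0$ be uniform on distinct points $t_1,\dots,t_r\in[0,2]$ with mean one. For $b>0$ and $t_0>2$, set
$$\mu_1=\mu_0+b\sum_{i=0}^r\frac{\delta_{t_i}}{\prod_{j\ne i}(t_i-t_j)}.$$
The sum is an $r$th divided difference. It annihilates polynomials of degree less than $r$ and takes the value one on $\theta^r$. Choose $b$ so that the displayed entropy formula differs by $3\zeta$ between $\mu_0$ and $\mu_1$.

The added weight at $t_0$ is positive, and the other added weights tend to zero as $t_0\to\infty$. Hence, for a large constant $t_0$, both measures belong to $\mathcal M(w)$ with $w=t_0$.

Apply Theorem 5 with a small constant $\gamma$. The function $\theta^r$ is Lipschitz on $I_w$, and its integral is at least one. By (2), under each prior the entropy is within $\zeta/3$ of its nominal value with probability at least $9/10$. An estimator therefore distinguishes the priors, and the argument leading to (12) applies with $k_*=k$. It gives $n=\Omega(k^{2-1/r}/L)$. ∎

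## Appendix

### A. Proof of Lemma 7

Let $\operatorname{dist}_1(\xi,Q)$ denote the $\ell_1$ distance to $Q$. By linear programming duality,
$$\operatorname{dist}_1(\xi,Q)=\sup_{z\in V}\sum_j\min_{y_j\in J}\big(|\xi_j-y_j|+z_jy_j\big).$$
We bound each minimum by a particular choice of $y_j$.

- If $|z_j|\le1$, the choice $y_j=\xi_j$ gives $z_j\xi_j$.
- If $z_j>1$, the choice $y_j=\alpha$ gives $\xi_j+(z_j-1)\alpha\le\xi_j$.
- If $z_j<-1$, the choice $y_j=\alpha+1$ gives $-\xi_j+(1+z_j)(\alpha+1)\le-\xi_j$.

Let $\mathcal S=\{\{j:z_j>0\}:z\in V\}$. Since $\mathbf 1\in V$, we get
$$\operatorname{dist}_1(\xi,Q)\le\sup_{z\in V}\int_0^1\Big(\sum_{j:\,z_j>t}\xi_j-\sum_{j:\,z_j<-t}\xi_j\Big)dt\le2\max_{S\in\mathcal S}\Big|\sum_{j\in S}\xi_j\Big|.$$

The family $\mathcal S$ has VC dimension at most $d=\dim V$, so the Sauer–Shelah lemma gives $|\mathcal S|\le(ek/d)^d$. Each sum has mean at most $\gamma k/2$ in absolute value. After centering, it is sub-Gaussian with variance proxy $k/4$. The maximal inequality for sub-Gaussian variables yields
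$$\mathbb E\operatorname{dist}_1(\xi,Q)\le\gamma k+2\sqrt{kd\ln(ek/d)}\le\gamma k+2k\sqrt{\gamma^3\ln(e/\gamma^3)}\le4\gamma k .$$
Here we used $d\le\gamma^3k$ and $\gamma\ln(e/\gamma^3)\le2$.

Two points of $J^k$ differ by at most one in every coordinate, so $\|\xi-\Phi(\xi)\|_2^2\le\operatorname{dist}_1(\xi,Q)$. By Cauchy–Schwarz, $\mathbb E\|\xi-\Phi(\xi)\|_1\le\sqrt{k\cdot4\gamma k}=2k\sqrt\gamma$. ∎

### B. Proof of Lemma 9

The symbol counts $Z_j\sim\mathrm{Poi}(\lambda\theta_j)$ are independent, where $\theta_j=Dq_j$. Define polynomials $T_r$ by
$$F_Z(t)=e^{-t}(1+t/\lambda)^Z=\sum_{r\ge0}T_r(Z)\frac{t^r}{r!}.$$
For $Z\sim\mathrm{Poi}(\lambda\theta)$,
$$\mathbb EF_Z(t)=e^{(\theta-1)t},\qquad \mathbb E[F_Z(t)F_Z(t')]=e^{(\theta-1)(t+t')+\theta tt'/\lambda}.$$
Comparing coefficients gives $\mathbb ET_r(Z)=(\theta-1)^r$ and
$$\mathbb ET_r(Z)^2=\sum_{i=0}^r\frac{(r!)^2}{i!\,((r-i)!)^2}\Big(\frac\theta\lambda\Big)^i(\theta-1)^{2(r-i)}\le r!\Big(\frac\theta\lambda+(\theta-1)^2\Big)^r.$$
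Thus $\hat m_r=\frac1{Dv^r}\sum_jT_r(Z_j)$ is unbiased. The variance bound follows from independence and the inequalities $\theta_j\le1+w$ and $|\theta_j-1|\le w\le v$. ∎
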